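# A Threshold for Classical Backtracking in the Accelerated Proximal Gradient Method for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one objective, FISTA keeps its $O(1/k^2)$ rate however much the Beck–Teboulle line search increases the Lipschitz estimate. We show that multiobjective FISTA tolerates only a bounded increase. Let $\kappa$ be the ratio of the last accepted estimate to the first. If the acceptance test has a margin of one half, the rate $O(1/k^2)$ is guaranteed exactly when $\kappa\le4$. With the standard test, it is guaranteed for $\kappa\le3$ and can fail for $\kappa\ge4$, so one doubling is safe and two are not. In the failing cases the iterates diverge and the merit function tends to zero arbitrarily slowly. For $\kappa>4$ this happens with two smooth objectives in the plane.

## 1 Introduction

Many decisions are judged by several conflicting criteria, and one then looks for Pareto optimal points. We consider the composite problem

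$$(MOP)\qquad \min_{x\in\mathbb R^n}F(x)=(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x))^T,$$

where all $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex and the $f_i$ are smooth.

Tanabe, Fukuda and Yamashita [1] extended FISTA [2] to (MOP) and proved the rate $O(1/k^2)$ for a constant step size. For an unknown Lipschitz constant they suggested classical backtracking, which increases an estimate until a descent test holds and leaves the momentum unchanged [1, Remark 4.1(vi)]. Sonntag and Peitz [3, Section 7.2] make the same suggestion for their methods and note that the estimate is eventually constant. Later work covers more general momentum rules and convergence of the iterates at constant step size [4–6].

However, Huang, Chen and Tang [7] pointed out that the backtracking proof of [2] does not extend, because the auxiliary sequence $\sigma_k$ of [1] can be negative. They recovered the rate by coupling the momentum to the estimate, following [8]. This requires a new extrapolated point and a new Jacobian after each rejected trial. It leaves open whether the classical algorithm itself fails. We ask:

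*By how much may the Lipschitz estimate grow before multiobjective FISTA with unchanged momentum loses its rate?*

Let $\kappa$ be the growth factor of the estimate, and let $\eta\in(0,1]$ be the constant in the acceptance test, with $\eta=1$ for the standard test. Under the assumptions of [1, 7], our contributions are the following.

- The rate $O(1/k^2)$ holds with an absolute constant, and the iterates converge, if $\kappa\le4$ and $\eta\le1/2$. For any $\eta$ the same is true if $\kappa\le\max\{3,4-12/(N+8)\}$, where the first $N$ accepted estimates are equal.
- For every $\eta$ and every possible $\kappa>4$, backtracking in a single iteration can make the iterates diverge and the convergence arbitrarily slow. No bound that tends to zero and depends only on the usual constants holds, even for strongly convex objectives.
- For $\eta=1$, divergence and arbitrarily slow convergence already occur at $\kappa=4$.

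Thus the threshold is exactly 4 for $\eta\le1/2$, and it tends to 4 for every $\eta$ as $N\to\infty$. For the standard test the results decide every integer backtracking factor. To our knowledge, neither a uniform rate nor a counterexample was previously known for this algorithm.

Section 2 fixes notation and Section 3 states the algorithm. Section 4 proves the rate, Section 5 constructs the counterexamples, and Section 6 concludes.

## 2 Preliminary Results

Inequalities between vectors are componentwise, and $[u]_+=\max\{u,0\}$. A point $x$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$. We write $X^*$ for the set of such points. The merit function used in [1, 7] is

$$u_0(x)=\sup_{z\in\mathbb R^n}\min_i\,[F_i(x)-F_i(z)].$$

It is nonnegative and lower semicontinuous, and it vanishes exactly on $X^*$. For a starting point $x_0$, put $\mathcal L=\{x:F(x)\le F(x_0)\}$.

**Assumption 1.** Each $\nabla f_i$ is Lipschitz continuous with constant $L(f)$.

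**Assumption 2** ([1, 7]). For every $x\in\mathcal L$ there is $x^*\in X^*$ with $F(x^*)\le F(x)$, and

$$R:=\sup_{F^*\in F(X^*\cap\mathcal L)}\ \inf_{F(z)=F^*}\|z-x_0\|^2<\infty.$$

Assumption 1 is in force throughout. Under Assumption 2, let $Z$ be the closed ball with centre $x_0$ and radius $\sqrt R$. The infima above are attained because $F$ is continuous. Hence for every $x\in\mathcal L$ some $z\in Z$ satisfies $F(z)\le F(x)$. Only points with $F(z)\le F(x)$ matter in the definition of $u_0(x)$, so

$$u_0(x)=\max_{z\in Z}\min_i\,[F_i(x)-F_i(z)]\qquad(x\in\mathcal L).\tag{1}$$

## 3 The accelerated proximal gradient method with classical backtracking

Let $p_\ell(x,y)$ be the minimizer of the strongly convex function

$$\varphi_\ell(z;x,y)=\max_i\big[f_i(y)+\langle\nabla f_i(y),z-y\rangle+g_i(z)-F_i(x)\big]+\frac\ell2\|z-y\|^2.$$

Put $t_0=0$ and $t_k=\big(1+\sqrt{1+4t_{k-1}^2}\big)/2$. Put $\theta_1=0$ and $\theta_k=(t_{k-1}-1)/t_k$ for $k\ge2$.

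**Algorithm 1.** Choose $x_0$, $L_0>0$, $\beta>1$ and $\eta\in(0,1]$, and set $d_0=0$. For $k=1,2,\dots$:

1. Set $y_k=x_{k-1}+\theta_kd_{k-1}$.
2. Let $L_k$ be the first $\ell\in\{L_{k-1},\beta L_{k-1},\beta^2L_{k-1},\dots\}$ for which $p=p_\ell(x_{k-1},y_k)$ satisfies
$$f_i(p)-f_i(y_k)-\langle\nabla f_i(y_k),p-y_k\rangle\le\frac{\eta\ell}2\|p-y_k\|^2\quad\text{for all }i.\tag{2}$$
3. Set $x_k=p_{L_k}(x_{k-1},y_k)$ and $d_k=x_k-x_{k-1}$.

The test holds when $\eta\ell\ge L(f)$. So $L_k$ is eventually equal to some $L_\infty\le\max\{L_0,\beta L(f)/\eta\}$. The *growth factor* is $\kappa=L_\infty/L_1$, which is a power of $\beta$.

We use the following elementary facts. We have $t_k^2-t_{k-1}^2=t_k$ and $t_k\ge(k+1)/2$. The differences $t_k-t_{k-1}$ decrease to $1/2$. Also $0\le\theta_k<1$ and $1-\theta_k\le4/(k+1)$.

**Lemma 3.** Let $\pi_k=(1-\theta_{k+1}^2)^{-1}$. Let $c_k=0$ for $k\le3$ and $c_k=k/(t_{k+1}^2+k)$ for $k\ge4$. Then:

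(i) $\pi_k\le(t_{k+1}+1)/3$ for $k\ge3$, and $\sum_{j=1}^k\pi_j\le(t_{k+1}^2+k)/3$ for $k\ge1$;

(ii) $c_k\le\min\{1/3,\,4/(k+8)\}$;

(iii) $1/c_{k-1}\ge2+\pi_k$ for $k\ge5$.

*Proof.* To three decimals, $t_2,\dots,t_5$ are $1.618$, $2.194$, $2.750$, $3.295$.

(i) With $t=t_{k+1}$ and $a=t_{k+1}-t_k$ we have $\pi_k=t^2/(3t-2a-1)$. The first claim is therefore equivalent to $2t(1-a)\ge2a+1$. This holds for $k\ge3$, since then $t\ge2.74$ and $a\le0.56$. The second claim holds for $k=1,2$ because $\pi_1=1$ and $\pi_2<1.09$. It follows for larger $k$ by induction.

(ii) Use $t_{k+1}^2\ge k(k+4)/4$.

(iii) Put $u=t_k-5/4$. For $k\ge5$ we have $k-1\le2u$, so

$$\frac1{c_{k-1}}=1+\frac{t_k^2}{k-1}\ge\frac94+\frac u2+\frac{25}{32u}.$$

By (i), $2+\pi_k\le2.94+u/3$. Finally, $u/6+25/(32u)\ge2\sqrt{25/192}>0.72$. ∎

## 4 Convergence Rate

We use the auxiliary sequences

$$\sigma_k(z)=\min_i[F_i(x_k)-F_i(z)],\qquad v_k=x_k+(t_k-1)d_k,\qquad q_k=\theta_{k+1}^2\|d_k\|^2,$$

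$$E_k=\|d_k\|^2+(1-\eta)\|x_k-y_k\|^2-q_{k-1},\qquad S_k=\sum_{j=1}^kE_j.$$

For $k\ge1$ the definitions give

$$v_k-v_{k-1}=t_k(x_k-y_k),\qquad t_k^2x_k=\sum_{j=1}^kt_jv_j,\qquad\|v_k-x_k\|^2=t_{k+1}^2q_k.\tag{3}$$

The next proposition is essentially [1, Lemma 5.1].

**Proposition 4.** For all $k\ge1$, $i$ and $z$,

$$F_i(x_{k-1})-F_i(x_k)\ge\frac{L_k}2E_k,\tag{4}$$

$$\frac2{L_k}\big[t_k^2\sigma_k(z)-t_{k-1}^2\sigma_{k-1}(z)\big]\le\|v_{k-1}-z\|^2-\|v_k-z\|^2.\tag{5}$$

*Proof.* Write $\varphi=\varphi_{L_k}(\cdot\,;x_{k-1},y_k)$. By (2),

$$F_i(x_k)-F_i(x_{k-1})\le\varphi(x_k)-\frac{(1-\eta)L_k}2\|x_k-y_k\|^2.$$

Strong convexity of $\varphi$ and convexity of the $f_i$ give, for every $u$,

$$\varphi(x_k)\le\max_i[F_i(u)-F_i(x_{k-1})]+\frac{L_k}2\big(\|u-y_k\|^2-\|u-x_k\|^2\big).$$

Taking $u=x_{k-1}$ proves (4). Now take $u=x_{k-1}+(z-x_{k-1})/t_k$. The maximum is at most $-\sigma_{k-1}(z)/t_k$, while $u-y_k=(z-v_{k-1})/t_k$ and $u-x_k=(z-v_k)/t_k$. Since $\sigma_k(z)-\sigma_{k-1}(z)\le\varphi(x_k)$, we obtain (5). ∎

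Fix $N\ge1$ with $L_1=\dots=L_N$; the choice $N=1$ is always allowed. Define

$$\bar\kappa=\begin{cases}4,&\eta\le\frac12,\\ \max\{3,\,4-\frac{12}{N+8}\},&\eta>\frac12,\end{cases}\qquad\tilde q_k=\begin{cases}(1-c_k)q_k,&\eta\le\frac12,\\ q_k,&\eta>\frac12,\end{cases}$$

and put $D_k=S_k-\tilde q_k$. One may read $\tilde q_k$ as kinetic energy and $D_k$ as dissipated energy. The key observation is that $\sigma_j(z)$ is nonnegative when $z$ is a later iterate at which the kinetic energy sets a record.

**Lemma 5.** The sequence $D_k$ is nonnegative and nondecreasing, and $(\bar\kappa-1)\tilde q_k\le D_k$ for $k\ge N$.

*Proof.* We first show that

$$E_k\ge\tilde q_k-\tilde q_{k-1}.\tag{6}$$

This is immediate if $\tilde q_{k-1}=q_{k-1}$. Otherwise $\eta\le1/2$ and $k\ge5$. Since $\sqrt{q_{k-1}}\le\|x_k-y_k\|+\|d_k\|$, the Cauchy–Schwarz inequality and Lemma 3(iii) give

$$c_{k-1}q_{k-1}\le\tfrac12\|x_k-y_k\|^2+\|d_k\|^2/\pi_k\le E_k+q_{k-1}-q_k.$$

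This proves (6), so $D_k$ is nondecreasing. Moreover,

$$D_k\ge S_k-q_k\ge\sum_{j=1}^k\|d_j\|^2/\pi_j.\tag{7}$$

Let $k\ge N$, and let $r$ maximize $\tilde q_r$ over $N\le r\le k$. For $N\le j\le r$, inequalities (4) and (6) and summation by parts give

$$2[F_i(x_j)-F_i(x_r)]\ge\sum_{l=j+1}^rL_l(\tilde q_l-\tilde q_{l-1})=L_j(\tilde q_r-\tilde q_j)+\sum_{l=j}^{r-1}(L_{l+1}-L_l)(\tilde q_r-\tilde q_l)\ge0.$$

Thus $\sigma_j(x_r)\ge0$ for these $j$. Sum (5) from $1$ to $r$ with $z=x_r$. Since $\sigma_r(x_r)=0$, the left side equals

$$2\sum_{j=N}^{r-1}(L_j^{-1}-L_{j+1}^{-1})t_j^2\sigma_j(x_r)\ge0.$$

Hence, by (3), Cauchy–Schwarz, (7) and Lemma 3(i),

$$t_{r+1}^2q_r\le\|x_r-x_0\|^2\le D_r\sum_{j=1}^r\pi_j\le\frac{t_{r+1}^2+r}3D_r.$$

For $r\ge4$ this says $3(1-c_r)q_r\le D_r$. For $r\le3$ the same inequality follows from (7), because $\theta_{r+1}<1/2$. Lemma 3(ii) now gives $(\bar\kappa-1)\tilde q_r\le D_r$. Finally, $\tilde q_k\le\tilde q_r$ and $D_r\le D_k$. ∎

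**Theorem 6.** If $L_k\le\bar\kappa L_1$, then $F(x_k)\le F(x_0)$.

*Proof.* For $N\le j\le k$, Lemma 5 gives $S_j\le\frac{\bar\kappa}{\bar\kappa-1}D_j\le\frac{\bar\kappa}{\bar\kappa-1}S_k$. By (4),

$$2[F_i(x_0)-F_i(x_k)]\ge L_1S_k+\sum_{j=N}^{k-1}(L_{j+1}-L_j)(S_k-S_j)\ge\frac{\bar\kappa L_1-L_k}{\bar\kappa-1}S_k\ge0.\qquad∎$$

**Theorem 7.** Suppose that Assumption 2 holds and $\kappa\le\bar\kappa$. Then, for all $k\ge1$,

$$u_0(x_k)\le\frac{2(1+4\ln\kappa)^2L_kR}{(k+1)^2}\le\frac{86\,L_kR}{(k+1)^2}.$$

*Proof.* Put $\Phi_k(z)=2t_k^2\sigma_k(z)/L_k+\|v_k-z\|^2$ and $\rho_k=1+4\ln(L_k/L_1)$. We show by induction that $\Phi_k\le\rho_k^2R$ on $Z$. For $k=1$ this follows from (5).

Assume it for $k$. By Theorem 6 and (1), some $z_k\in Z$ has $\sigma_k(z_k)\ge0$. Then $\|v_k-z_k\|\le\rho_k\sqrt R$, so

$$\|v_k-z\|\le(\rho_k+2)\sqrt R\qquad(z\in Z).\tag{8}$$

Let $\tau=1-L_k/L_{k+1}\le\ln(L_{k+1}/L_k)$. For $z\in Z$, (5) gives

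$$\Phi_{k+1}(z)\le(1-\tau)\Phi_k(z)+\tau\|v_k-z\|^2\le\big(\rho_k^2+4\tau(\rho_k+1)\big)R\le\rho_{k+1}^2R.$$

This completes the induction. The theorem follows from (1), $t_k\ge(k+1)/2$ and $\kappa\le4$. ∎

Part (ii) below uses the point-convergence argument of [9, 10]; see [5, 6] for multiobjective results at constant step size.

**Corollary 8.** Suppose that Assumption 2 holds.

(i) For every $\kappa$, $u_0(x_k)\to0$.

(ii) If $\kappa\le\bar\kappa$, then $x_k$ converges to a point of $X^*$.

*Proof.* If $x_0\in X^*$, then (4) gives $x_k=x_0$ inductively. So suppose that $F(\bar z)<F(x_0)$ for some $\bar z$. Once $L_k$ is constant, $\Phi_k(z)$ is nonincreasing for every $z$ by (5). By (4), $W_{i,k}=F_i(x_k)+L_\infty q_k/2$ then decreases by at least $L_\infty\|d_k\|^2/(2\pi_k)$ at step $k$.

(i) Since $F(x_k)$ is bounded above, a fixed small $\lambda>0$ gives $(1-\lambda)\bar z+\lambda x_k\in\mathcal L$ for all $k$. By Assumption 2, $F$ is bounded below on $\mathcal L$, so $F(x_k)$ is bounded below by convexity. Thus $W_{i,k}$ has a finite limit $W_i$, and $\sum\|d_k\|^2/\pi_k<\infty$. As $\pi_k=O(k)$, a subsequence of $q_k$ tends to zero.

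For every $z$ we have $\limsup\sigma_k(z)\le0$, because $\Phi_k(z)$ is bounded above. Along the subsequence this gives $\min_i[W_i-F_i(z)]\le0$. Therefore $u_0(x_k)\le\max_i[W_{i,k}-W_i]\to0$.

(ii) By (8) and (3), the sequences $v_k$, $x_k$ and $t_{k+1}^2q_k$ are bounded. Every cluster point $z$ of $x_k$ therefore has $F_i(z)=W_i$. Hence $\sigma_k(z)\ge-L_\infty q_k/2$ for large $k$, and $\Phi_k(z)$ converges.

For two cluster points $z,z'$ we have $\sigma_k(z)=\sigma_k(z')$, so $\langle v_k,z-z'\rangle$ converges. By (3), so does $\langle x_k,z-z'\rangle$, which forces $z=z'$. The limit lies in $X^*$ by (i). ∎

## 5 Counterexamples

The idea is as follows. On a constant slope, about a quarter of the decrease in the objectives is stored as kinetic energy $L_k\|d_k\|^2/2$. Backtracking multiplies this energy by $\kappa$. If $\kappa>4$, one objective can climb above its initial value, and another can block the way back. Outside $\mathcal L$, the constant $R$ no longer controls the problem.

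Throughout this section $x_0=0$, $L_0=1$, and $\kappa$ is a prescribed power of $\beta$. We use the ramp

$$h(u)=\int_0^u\min\{[v]_+,1\}\,dv.$$

A *profile* is a convex $C^1$ function $\chi:\mathbb R\to\mathbb R$ such that $\chi(0)=1$, $\inf\chi=0$, $-1\le\chi'<0$, and $\chi'$ is 1-Lipschitz. One profile is $\chi_0(w)=e^{-w}$ for $w\ge0$, extended by $1-w$ for $w<0$.

**Lemma 9.** (i) Let $\tilde F$ have finite convex components and compact level set $\tilde{\mathcal L}=\{\tilde F\le\tilde F(0)\}$. Let $\psi\ge0$ be finite and convex, and vanish on $\tilde{\mathcal L}\times\{0\}$. Then $F_i(x,w)=\tilde F_i(x)+\psi(x,w)$ satisfies Assumption 2, with $R\le\max_{\tilde{\mathcal L}}\|x\|^2$.

(ii) If $\delta>0$ and $\varepsilon_k\to0$, some profile satisfies $\delta\chi(k^2)\ge\varepsilon_k$ for all large $k$.

(iii) Let $w_{-1}=w_0=0$ and $w_k-w_{k-1}=\theta_k(w_{k-1}-w_{k-2})+\zeta_k$ with $0\le\zeta_k\le1$. Then $w_k\le k^2$. If also $\zeta_k\ge\delta|\chi'(w_k)|/\kappa$ for large $k$, where $\chi$ is a profile and $\delta>0$, then $w_k\to\infty$.

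*Proof.* (i) If $(x,w)\in\mathcal L$, then $x\in\tilde{\mathcal L}$. Let $x^*$ minimize $\sum_i\tilde F_i$ over $\{\tilde F\le\tilde F(x)\}$. Then $(x^*,0)\in X^*$ and $F(x^*,0)\le F(x,w)$. If $(x,w)\in X^*\cap\mathcal L$, comparison with $(x,0)$ shows that $\psi(x,w)=0$. So $F(x,w)=F(x,0)$, which bounds $R$.

(ii) Choose positive integers $k_1<k_2<\cdots$ with $\varepsilon_k\le\delta2^{-j}/e$ for $k\ge k_j$. Take $\chi(w)=\sum_{j\ge1}2^{-j}\chi_0(w/k_{j+1}^2)$.

(iii) By induction $0\le w_k-w_{k-1}\le k$. If $w_k$ had a finite limit $\bar w$, its increments would eventually be at least $\delta|\chi'(\bar w)|/\kappa>0$, which is impossible. ∎

We also need the scalar recursion $\Delta_k=\theta_k\Delta_{k-1}+G_k$, with $\Delta_0=0$ and $s_k=\sum_{j\le k}\Delta_j$. As in (3),

$$V_k:=s_k+(t_k-1)\Delta_k=\sum_{j\le k}t_jG_j,\qquad t_k^2s_k=\sum_{j\le k}t_jV_j.\tag{9}$$

Note that $\sum_{j\le k}t_j^p\sim2t_k^{p+1}/(p+1)$ for $p\ge0$, and $2t_j^3=t_j^4-t_{j-1}^4+t_j^2$. For $G_k\equiv1$ the solution therefore satisfies

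$$\bar V_k=t_k^2,\qquad\bar s_k=\frac{t_k^2}2+\frac{t_k}3+o(t_k),\qquad\bar\Delta_k=\frac{t_k}2+O(1).\tag{10}$$

### 5.1 Growth factors above four

**Theorem 10.** Let $\eta\in(0,1]$, $\kappa>4$ and $\varepsilon_k\to0$. For every sufficiently large $N$ there is a problem with $n=m=2$ and $g_1=g_2=0$ that satisfies Assumptions 1 and 2, and on which

- $L_k=1$ for $k\le N$ and $L_k=\kappa$ for $k>N$;
- $\|x_k\|\to\infty$;
- $u_0(x_k)\ge\varepsilon_k$ for all large $k$.

*Proof.* Choose $\Lambda$ and $\delta\in(0,1)$ with $\eta\kappa/\beta<\Lambda$ and $\Lambda+3\delta<\eta\kappa$. Put

$$H=\sqrt N,\qquad s_*=\bar s_N+\theta_{N+1}\bar\Delta_N,\qquad P(s)=\frac{H^2}\Lambda\,h\Big(\frac{\Lambda(s-s_*)}H\Big).$$

Thus $P'(s)=\min\{\Lambda[s-s_*]_+,H\}$, and $s_*\sim N^2/8$ by (10). For large $N$, the positive zero $b$ of $P(s)-s$ satisfies

$$b-s_*=\frac{s_*+H^2/(2\Lambda)}{H-1}\sim\frac{N^{3/2}}8.\tag{11}$$

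For a profile $\chi$, define

$$\psi(s,w)=\delta h(s-b-1+\chi(w)),\qquad f_1=P(s)-s+\psi,\qquad f_2=-s+\psi.$$

These functions are convex. The gradient of $\psi$ is $3\delta$-Lipschitz, so we may take $L(f)=\Lambda+3\delta<\eta\kappa$. Lemma 9(i), with $\tilde{\mathcal L}=[0,b]$, gives Assumption 2 and $R\le b^2$. Write $x_k=(s_k,w_k)$, $y_k=(y_k^s,y_k^w)$ and $\Delta_k=s_k-s_{k-1}$.

*Iterations $k\le N$.* Both objectives equal $-s$ near all points involved. So $L_k=1$ and $x_k=(\bar s_k,0)$.

*Iteration $N+1$.* Here $y_{N+1}=(s_*,0)$, and the trial point is $(s_*+1/\ell,0)$. For large $N$, the left side of (2) is $\Lambda/(2\ell^2)$ for $i=1$ and zero for $i=2$. The test holds exactly when $\Lambda\le\eta\ell$. Hence $L_k=\kappa$ for all $k>N$. Also $s_{N+1}\ge s_*$ and $\nu:=\Delta_{N+1}\sim N/4$.

*Iterations $k\ge N+2$.* The subproblem separates in $s$ and $w$, and $\Delta_k$ minimizes

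$$d\mapsto[P'(y_k^s)d-B_k]_+-(1-\partial_s\psi(y_k))d+\frac\kappa2(d-\theta_k\Delta_{k-1})^2.$$

Here $B_k=P(s_{k-1})-P(y_k^s)-P'(y_k^s)(s_{k-1}-y_k^s)\ge0$. The first term vanishes for $d\le0$ and has slopes in $[0,H]$, while $\partial_s\psi<1$. By induction,

$$\Delta_k\ge[\theta_k\Delta_{k-1}-H/\kappa]_+.$$

Put $a=H/\kappa+4\nu/N\sim\sqrt N/\kappa$. Since $\theta_k\ge1-4/N$, we get $\Delta_{N+1+j}\ge[\nu-ja]_+$. So for $k\ge K:=N+1+\lceil\nu/a\rceil$,

$$s_k-s_*\ge\sum_{j\ge1}[\nu-ja]_+\ge\frac{(\nu-a)^2}{2a}\sim\frac\kappa4\cdot\frac{N^{3/2}}8.$$

Compare this with (11). As $\kappa>4$, for large $N$ we have $s_k\ge b+2$ for all $k\ge K$. The numbers $N$, $K$ and $b$ do not depend on $\chi$.

*The tail.* On $\{s\ge b+2\}$, both objectives depend on $w$ only through the summand $\delta\chi(w)$. The sequence $w_k$ satisfies Lemma 9(iii) with $\zeta_k=-\partial_w\psi(y_k)/L_k$. Indeed, for $k>K$ we have $\zeta_k=\delta|\chi'(y_k^w)|/\kappa$ and $y_k^w\le w_k$. Hence $w_k\to\infty$. Comparing $x_k$ with $(s_k,w)$ and letting $w\to\infty$ gives

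$$u_0(x_k)\ge\delta\chi(w_k)\ge\delta\chi(k^2)\qquad(k\ge K).\tag{12}$$

It remains to choose $\chi$ by Lemma 9(ii). ∎

The loss of a uniform rate does not depend on unattained infima.

**Corollary 11.** Let $\eta\in(0,1]$ and $\kappa>4$. There are constants $\delta,b,K>0$ with the following property. For every $k\ge K$, some problem with two smooth strongly convex objectives on $\mathbb R^2$ satisfies Assumption 2 and

$$L_1=1,\qquad L(f)\le L_\infty=\kappa,\qquad R\le b^2,\qquad u_0(x_k)>\delta/2.$$

*Proof.* In the construction above, fix $N$ and take $\chi(w)=\chi_0(w/(2k^2))$. By (12), $\sigma_k(z)>\delta/2$ for some $z$. Add $\mu(s^2+w^2)/2$ to both objectives. Lemma 9(i) still gives $R\le b^2$.

The subproblem solutions depend continuously on their data, and for small $\mu>0$ the line search makes the same decisions. Indeed, the first $N$ steps take place where the Hessians equal $\mu I$, the rejections at step $N+1$ are strict, and $\ell=\kappa$ is always accepted. So $\sigma_k(z)>\delta/2$ persists for small $\mu$. ∎

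### 5.2 The standard test fails at four

The standard test allows the slope to steepen slightly along the path. This produces enough extra speed to leave $\mathcal L$ at $\kappa=4$.

**Lemma 12.** Let $T=t_N$ and $G_k=1+3t_k^2/T^3$ for $k\le N$, with $\Delta_k$ and $s_k$ as in (9). For large $N$ and all $1\le i<l\le N$,

$$(G_l-G_i)\Delta_l<2,\qquad\sum_{j=i+1}^l(G_j-G_i)\Delta_j<\frac{l-i}2,\tag{13}$$

and

$$\sum_{j=1}^N\big(G_j\Delta_j-\tfrac12G_j^2\big)<2(\theta_{N+1}\Delta_N)^2.\tag{14}$$

*Proof.* Since $\bar\Delta_j\le\Delta_j\le(1+3/T)\bar\Delta_j$, we have $\Delta_j=t_j/2+O(1)$ uniformly. With $u_j=j/N$, it follows uniformly in $i<j$ that

$$(G_j-G_i)\Delta_j=\tfrac32(u_j^2-u_i^2)u_j+o(1).$$

The leading term is at most $3/2$ and increases with $j$. Its mean over $i<j\le l$ is therefore at most its mean over $i<j\le N$. That mean is $\frac38(1-u_i)(1+u_i)^2+O(1/N)\le\frac49+O(1/N)$. This proves (13).

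By (9), (10) and linearity, $V_N=T^2+\frac32T+o(T)$ and $s_N=\frac12T^2+\frac56T+o(T)$. Hence

$$\theta_{N+1}\Delta_N=\frac{V_N-s_N}{t_{N+1}}=\frac T2+\frac5{12}+o(1).$$

So the right side of (14) is $\frac12T^2+\frac56T+o(T)$. The left side is $s_N+\frac34T-T+o(T)=\frac12T^2+\frac7{12}T+o(T)$. ∎

**Theorem 13.** Let $\eta=1$. There is an absolute constant $\kappa_0<4$ with the following property. For every $\kappa\ge\kappa_0$ and every $\varepsilon_k\to0$, some problem satisfying Assumptions 1 and 2 has growth factor $\kappa$, $\|x_k\|\to\infty$, and $u_0(x_k)\ge\varepsilon_k$ for all large $k$.

*Proof.* Fix $N$ as in Lemma 12, with $G_N<2$. Choose $\kappa_0\in(3,4)$ so that (14) holds with $\kappa_0/2$ in place of the factor 2. We choose a small $\tau>0$, then a large $M$, then a small $\delta\in(0,1)$.

*Step 1: the path and the objectives.* Write points of $\mathbb R^{N+2}$ as $x=se_0+\tau\sum_{j=1}^{N+1}\xi_je_j$, where $e_0,\dots,e_{N+1}$ is the standard basis. Prescribe a path by $\hat x_0=0$ and the increments

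$$\hat d_k=\Delta_ke_0+\tau e_k\ \ (1\le k\le N),\qquad\hat d_{N+1}=\tau(e_0+e_{N+1}),\qquad\hat d_k=0\ \ (k>N+1).$$

Let $\hat y_k$ be the corresponding extrapolated points. Put

$$a_j=G_je_0+\tau e_j,\qquad\gamma_j=\tfrac12G_j^2\qquad(1\le j\le N),$$

$$a_{N+1}=2e_0+\sum_{j=1}^{N+1}e_j,\qquad\gamma_{N+1}=\frac\kappa2\|\hat x_{N+1}-\hat y_{N+1}\|^2.$$

Put also $\mu_j=\langle a_j,\hat d_j\rangle$ and $\alpha_{ij}=\langle a_j-a_i,\hat d_j\rangle$. Let $h_1(u)=2h(2u-1)$, which vanishes for $u\le1/2$ and equals $4u-3$ for $u\ge1$. Define

$$U_i=\sum_{j=i}^N\gamma_jh_1(\xi_j)-\sum_{j=i+1}^{N+1}\alpha_{ij}\xi_j,\qquad f_i=-\langle a_i,x\rangle+\tfrac12h(2U_i)\qquad(1\le i\le N+1),$$

$$f_0=\sum_{j=1}^{N+1}\big[\gamma_jh_1(\xi_j)-\mu_j\xi_j\big].$$

These functions are convex with Lipschitz gradients. Let $\tilde F_i=f_i+g$, where $g=M\operatorname{dist}(\cdot,Q)$ and

$$Q=\{x:\ 0\le\xi_j\le1\text{ for all }j,\ \ 0\le s\le s_N+\tau\xi_{N+1}\}.$$

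All $\hat x_k$ lie in $Q$.

*Step 2: the linear models.* For $i<j\le N$ we have $\alpha_{ij}=(G_j-G_i)\Delta_j+\tau^2$, and $\alpha_{i,N+1}=O(\tau)$. For small $\tau$ and $i\le l\le N$, (13) gives

$$U_i(\hat x_l)\ge\gamma_i>\tfrac12,\qquad U_i(\hat y_{l+1})=U_i(\hat x_l)+\theta_{l+1}(4\gamma_l-\alpha_{il})\ge U_i(\hat x_l).$$

So for $1\le i\le N$ and small $\tau$, we have $U_i>1/2$ at every $\hat x_l$ and $\hat y_{l+1}$ with $l\ge i$. Near these points $\frac12h(2U_i)=U_i-\frac14$. At the corresponding points with $l<i$ we have $U_i=0$. Also $U_{N+1}\equiv0$.

Let

$$A_{ik}=f_i(\hat y_k)+\langle\nabla f_i(\hat y_k),\hat x_k-\hat y_k\rangle-f_i(\hat x_{k-1}),$$

and let $B_{ik}$ be the left side of (2) for the pair $(\hat x_k,\hat y_k)$. Let $k\le N+1$. At the points $\hat x_{k-1},\hat y_k,\hat x_k$, the coordinate $\xi_k$ equals $0,0,1$. At all three, the coordinates $\xi_j$ with $j<k$ are at least 1, and those with $j>k$ vanish. Therefore:

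- $A_{ik}=-\mu_k$ for $0\le i\le k$;
- $A_{ik}=-\langle a_i,\hat d_k\rangle\le-\mu_k$ for $i>k$ and small $\tau$;
- $B_{ik}\le\gamma_k=B_{0k}$ for all $i$.

For $k>N+1$, all $A_{ik}$ and $B_{ik}$ vanish.

*Step 3: the path solves the subproblems.* Let $i=\min\{k,N+1\}$. By Step 2, branch $i$ attains the maximum in $\varphi_\ell(\hat x_k;\hat x_{k-1},\hat y_k)$, and $\nabla f_i(\hat y_k)=-a_i$. So $\hat x_k$ solves the subproblem whenever

$$a_i+\ell(\hat y_k-\hat x_k)\in\partial g(\hat x_k).\tag{15}$$

The set on the right consists of the normals to $Q$ at $\hat x_k$ of length at most $M$.

For $k\le N$ and $\ell=1$, the vector in (15) is $\theta_k\tau e_{k-1}$, which is such a normal. For $k\ge N+1$, the normal cone is generated by $e_1,\dots,e_{N+1}$ and $e_0-e_{N+1}$. It contains $a_{N+1}$ in its interior, and it contains $\hat y_k-\hat x_k$ for small $\tau$. For large $M$, the vector in (15) is then interior to $\partial g(\hat x_{N+1})$ for all $\ell\in[1,\kappa]$.

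For $k\le N$ we have $\gamma_k\le\frac12\|\hat x_k-\hat y_k\|^2$, so $\ell=1$ is accepted. By Theorem 6, the points $\hat x_0,\dots,\hat x_N$ lie in $\tilde{\mathcal L}$. This set is compact once $M>\|a_{N+1}\|$. On the other hand, as $\tau\to0$,

$$f_0(\hat x_{N+1})=\sum_{j=1}^{N+1}(\gamma_j-\mu_j)\longrightarrow\frac\kappa2(\theta_{N+1}\Delta_N)^2-\sum_{j=1}^N\big(G_j\Delta_j-\tfrac12G_j^2\big)>0.$$

Since $\tilde F_0(0)=0$, we have $\hat x_{N+1}\notin\tilde{\mathcal L}$ for small $\tau$.

*Step 4: the tail.* Choose an affine function $\Gamma$ with $\Gamma\le-1$ on $\tilde{\mathcal L}$ and $\Gamma(\hat x_{N+1})=0$. Add a variable $w$, and add $\psi(x,w)=\delta[\Gamma(x)+\chi(w)]_+$ to $g$. Lemma 9(i) gives Assumption 2. The first $N$ iterates are $(\hat x_k,0)$, because $\psi$ is nonnegative and vanishes there.

Let $k\ge N+1$. The function $\psi(\cdot,w)$ is $\delta\|\nabla\Gamma\|$-Lipschitz. For small $\delta$, the interior condition in Step 3 shows inductively that the trial point is $(\hat x_{N+1},w)$, where $w=y_k^w-\delta\chi'(w)/\ell$. At $k=N+1$ we have $|w|\le\delta$, and the test reads

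$$\kappa\|\hat x_{N+1}-\hat y_{N+1}\|^2\le\ell\big(\|\hat x_{N+1}-\hat y_{N+1}\|^2+w^2\big).$$

For small $\delta$, independently of $\chi$, it first holds at $\ell=\kappa$. All later tests hold because $B_{ik}=0$. Lemma 9(iii) gives $w_k\to\infty$, and $u_0(x_k)\ge\delta\chi(k^2)$ as in (12). Choose $\chi$ by Lemma 9(ii). ∎

**Remark.** The test suggested in [1] is $F_i(p)-F_i(x_{k-1})\le\varphi_\ell(p;x_{k-1},y_k)$ for all $i$. All results for $\eta=1$ hold for this test too. It is implied by (2), and it is the only consequence of (2) used in Section 4. In the counterexamples, every rejection is caused by an objective that attains the maximum in $\varphi_\ell$, and for such an objective the two tests coincide.

## 6 Conclusion

Classical backtracking can fail for multiobjective FISTA. As long as the iterates stay in the initial level set, the negativity of $\sigma_k$ costs only a factor depending on $\kappa$. The rate can be lost once backtracking adds enough kinetic energy to leave that set. The momentum rule of [7] satisfies $L_{k+1}\theta_{k+1}^2\le L_k$, which prevents this gain in energy.

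The critical growth factor is exactly 4 for $\eta\le1/2$. With $\beta=2$, two doublings are then safe and three are not. With the standard test, one doubling is safe and two are not. We have not determined the exact threshold for $1/2<\eta\le1$. It lies in $[3,4]$, and it is strictly below 4 for $\eta=1$.
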